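\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\qc}{q_{\rm c}}
\newcommand{\sr}{s_{\rm r}}
\newcommand{\Tm}{T_{\rm m}}
\newcommand{\cD}{\mathcal D}
\newcommand{\Dsw}{\mathcal D_{\rm sw}}
\newcommand{\cH}{\mathcal H}

\title{Safe Control of the Stefan Problem under Unknown Time-Varying Delay and Limits on the Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
This paper develops a full-state boundary controller for the one-dimensional one-phase Stefan problem whose heat input acts after an unknown time-varying delay. The delay is piecewise regular and lies in a known interval $[a,b]$ of any length, with no bound on its rate of change or on how often it jumps. The design converts the energy balance into a Volterra equation with a nonnegative kernel. For every gain, the input stays nonnegative, the interface does not overshoot its setpoint $\sr$, and the plant is exponentially stable in the $\cH_1$ norm at an explicit rate. The setpoint restriction under which this holds is necessary for any nonnegative input. For $a=b$ the design contains the predictor of Koga, Bresch-Pietri and Krstic. For $a<b$, and setpoints that leave room for the worst-case effect of the past input, we also bound the decay rate of every causal controller with nonnegative input. Over piecewise constant delays whose average switching frequency tends to zero, the supremum of the achievable rates is exactly $\min\{\gamma^*,\alpha\pi^2/(4\sr^2)\}$, where $\alpha$ is the diffusivity and $e^{\gamma^*b}-e^{\gamma^*a}=1$. Over all admissible delays, the proposed controller can be tuned to guarantee at least $0.64$ times this value.
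\end{abstract}

\noindent\textbf{Keywords:} Stefan problem, time-varying delay, predictor feedback, positive systems, performance limits

\section{Introduction}

\subsection{Background}

The Stefan problem describes melting and solidification through a heat equation on a domain whose end point moves with the heat flux that reaches it \cite{Gupta}. Its control is constrained by the physics. The liquid must stay above the melting temperature, which is ensured by a nonnegative heat input. Under such an input the interface can only advance, so heat supplied in excess is never recovered. A controller is called safe here if its input is nonnegative and the interface does not pass the setpoint.

Safe exponential stabilization of the one-phase problem was obtained by backstepping in \cite{KDK}. Later work treats two phases \cite{KK2}, sampled data \cite{KKK}, actuator dynamics \cite{KKcbf}, higher-order interface dynamics \cite{KKhigh}, and tracking \cite{KKtrack}. Actuator delay was addressed by Koga, Bresch-Pietri and Krstic \cite{KBK}, whose paper is the closest to the present one. Their Theorem~1 gives safety and exponential stability of a predictor feedback for every gain, when the delay is constant and exactly known. Their Theorem~2 allows a constant error in the delay if the gain is small enough. The same predictor is used for extremum seeking in \cite{GOK}. We know of no result for the Stefan problem that covers an unknown time-varying actuator delay.

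For finite-dimensional systems, predictor feedback \cite{Artstein} tolerates small constant delay errors \cite{Krstic08} and small errors of arbitrary rate \cite{KaKr}. These results impose no sign constraint. Safety under an uncertain delay is studied in \cite{Kiss}, where the prediction error is treated as a bounded disturbance. Smith predictors that keep a flow nonnegative and a buffer below capacity are known in congestion and inventory control \cite{Mascolo,IB}. Finally, the stability of positive systems is insensitive to how fast a bounded delay varies, as can be shown with weighted supremum norms \cite{FCJ,Briat}.

\subsection{Results and contributions}

We assume that the state is measured, that the plant parameters are known, and that the delay is piecewise regular with values in a known interval $[a,b]$. The paper extends \cite{KBK} by:
\begin{itemize}
\item designing a feedback that is safe and exponentially stabilizing for \emph{every gain and every such delay}, under a setpoint restriction that any nonnegative input requires, and finding its exact worst-case decay rate (Theorem~\ref{thm:main});
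\item showing that a redesign is needed, since for every gain and every nonzero constant mismatch the predictor of \cite{KBK} fails on some admissible initial data (Proposition~\ref{prop:fail});
\item determining the best decay rate of \emph{all causal controllers} with nonnegative input when the delay switches rarely, and proving that the proposed feedback reaches at least $0.64$ times that rate for all admissible delays (Theorem~\ref{thm:limit}). Here the setpoint must leave room for the worst-case effect of the past input.
\end{itemize}

The input is built as a superposition of pulses of a fixed shape. For each pulse the controller sets aside the largest amount of heat that the pulse could deliver under any delay. Heat that was set aside but did not arrive is spent on new pulses. This amount is never negative, so the closed loop is a positive system.

The use of the energy balance comes from \cite{KDK,KBK}. Solving the energy dynamics first, and then regarding the PDE as driven by a known flux, follows \cite{KKK}. The weighted estimate in Section~\ref{sec:stab} is of the type used in \cite{KaKr,FCJ,Briat}.

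\subsection{Organization}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} gives the control law and the main result. Section~\ref{sec:trans} derives the target system, from which the constraints and the stability follow in Sections~\ref{sec:constr} and~\ref{sec:stab}. Section~\ref{sec:pred} compares the law with the nominal predictor. Section~\ref{sec:limit} establishes the limits on the decay rate. An example and conclusions are given in Sections~\ref{sec:num} and~\ref{sec:concl}.

\section{Description of the Physical Process}\label{sec:model}

A material of length $L$ is liquid on $[0,s(t)]$ and is solid, at the melting temperature $\Tm$, on the rest. The liquid temperature $T$ and the interface $s$ obey
\begin{align}
T_t(x,t)&=\alpha T_{xx}(x,t),\qquad 0<x<s(t),\label{pde}\\
-kT_x(0,t)&=g(t),\qquad T(s(t),t)=\Tm,\label{bc}\\
\dot s(t)&=-\beta T_x(s(t),t),\label{ode}
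\end{align}
with $T(\cdot,0)=T_0$, $s(0)=s_0$ and positive constants $\alpha,\beta,k$. The applied flux is a delayed copy of the command $\qc$:
\begin{equation}\label{flux}
g(t)=\qc(t-D(t)).
\end{equation}
The controller knows numbers $0\le a\le b$, with $b>0$, such that $a\le D(t)\le b$. It does not know $D$. We write
\[
h=b-a,\qquad u=T-\Tm,\qquad y_+=\max\{y,0\},
\]
and $\|\cdot\|$ denotes the norm of $L_2(0,s(t))$.

\begin{assumption}\label{as:data}
We have $s_0>0$, $T_0\in C^1[0,s_0]$, $T_0\ge\Tm$ and $T_0(s_0)=\Tm$. On $[-b,0)$ the command equals a known nonnegative function $q_0\in C[-b,0]$.
\end{assumption}

\begin{assumption}\label{as:delay}
The delay belongs to the class $\cD$ of functions $D:[0,\infty)\to[a,b]$ with the following property. Every bounded interval is divided by finitely many points into open intervals on each of which $t-D(t)$ is continuous and monotone.
\end{assumption}

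The class $\cD$ contains all piecewise constant and piecewise linear delays with values in $[a,b]$. It bounds neither $\dot D$ nor the frequency of jumps. Commands may therefore be skipped, repeated or reordered, and the heat delivered need not equal the heat commanded. Piecewise monotonicity serves only to make $g$ piecewise continuous whenever $\qc$ is. This lets us use the classical theory, which we recall.

\begin{lemma}\label{lem:wp}
Let Assumption~\ref{as:data} hold and let $g\ge0$ be piecewise continuous. Then \eqref{pde}--\eqref{ode}, posed on the half-line, has a unique classical solution for all $t\ge0$, and $u\ge0$, $\dot s\ge0$. The gradient $u_x$ is bounded on bounded time intervals. It is continuous up to the boundary, except possibly at the two initial corners and at the points $(0,t)$ where $g$ is discontinuous. Both $s$ and $u$ are smooth for $t>0$, $0<x\le s(t)$.
\end{lemma}

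See \cite{CP,Cannon} for solvability and \cite{Schaeffer} for smoothness at the interface. The controllers designed below keep $s(t)<L$, so the far end of the material plays no role.

\section{Control Problem Statement}\label{sec:problem}

Given a setpoint $\sr<L$, the objective is to achieve $\Xi(t)\to0$ with $\qc\ge0$, where
\begin{equation}\label{Xi}
\Xi(t)=\|u(\cdot,t)\|_{\cH_1(0,s(t))}+|s(t)-\sr|+\sup_{t-b\le\theta<t}|\qc(\theta)|.
\end{equation}
The heat still needed to reach the setpoint is
\begin{equation}\label{E}
E(t)=\frac k\beta(\sr-s(t))-\frac k\alpha\int_0^{s(t)}u(x,t)\,dx,
\end{equation}
and \eqref{pde}--\eqref{ode} give the energy balance
\begin{equation}\label{balance}
E(t)=E(0)-\int_0^tg(\sigma)\,d\sigma .
\end{equation}
With a nonnegative input $E$ is nonincreasing. Since the objective implies $E(t)\to0$, it can be met only if
\begin{equation}\label{Epos}
E(t)\ge0\qquad\text{for all }t\ge0.
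\end{equation}
Let $g_0$ be the flux caused by the past input: $g_0(t)=q_0(t-D(t))$ if $t<D(t)$, and $g_0(t)=0$ otherwise. As $g\ge g_0$, condition \eqref{Epos} forces $E(0)\ge\int_0^bg_0$. The following restriction is thus \emph{necessary}, even for a controller that knows $D$ in advance.

\begin{assumption}\label{as:set}
The setpoint satisfies $\sr<L$ and
\begin{equation}\label{setpoint}
\sr\ge s_0+\frac\beta\alpha\int_0^{s_0}(T_0(x)-\Tm)\,dx+\frac\beta k\int_0^bg_0(t)\,dt .
\end{equation}
\end{assumption}

For a constant delay this is the restriction of \cite{KBK}, with equality allowed.

We now define the control law. The flux $g_0$ is unknown, but it is at most
\[
M(t)=\max\{q_0(t-\theta):\ \max\{a,t\}\le\theta\le b\}\quad(0\le t\le b),\qquad M(t)=0\quad(t>b).
\]
Hence the past input delivers at most $R(t)=\int_t^\infty M$ after time $t$. Note that $R=0$ on $[b,\infty)$. Choose one of the two pulse shapes
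\begin{equation}\label{shapes}
\text{exponential: }\ \phi(t)=e^{-ct}\mathbf 1_{[0,\infty)}(t),\qquad
\text{rectangular: }\ \phi(t)=\mathbf 1_{[0,\ell)}(t),
\end{equation}
where the gain $c>0$ is arbitrary and $\ell=1/c=\int\phi$. The upper envelope of the delayed copies of $\phi$ is
\begin{equation}\label{env}
\bar\phi(t)=\max_{a\le\theta\le b}\phi(t-\theta)=\mathbf 1_{[a,b)}(t)+\phi(t-b),\qquad \int_0^\infty\bar\phi=\ell+h.
\end{equation}
The controller has a scalar variable $U$, the total height of the pulses started so far. It is zero for $t<0$, and for $t\ge0$ we set
\begin{align}
(\ell+h)U(t)&=(E(t)-R(t))_++\int_0^t\bar\phi(t-\sigma)U(\sigma)\,d\sigma,\label{lawU}\\
\qc(t)&=\begin{cases}
U(t)-c\int_0^te^{-c(t-\sigma)}U(\sigma)\,d\sigma&\text{(exponential)},\\[2pt]
U(t)-U(t-\ell)&\text{(rectangular)}.
\end{cases}\label{lawq}
\end{align}
The positive part will turn out to be inactive for $t\ge b$, so the law is linear from then on. For the exponential shape, Section~\ref{sec:pred} eliminates $U$ and obtains
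\begin{equation}\label{explicit}
\qc(t)=\frac{c}{1+ch}\left((E(t)-R(t))_+-\int_0^{\min\{t,b\}}\kappa(\theta)\,\qc(t-\theta)\,d\theta\right),
\end{equation}
where $\kappa(\theta)=1+ch$ on $[0,a)$ and $\kappa(\theta)=c(b-\theta)$ on $[a,b]$.

The decay rate is expressed through
\[
\lambda=\frac{\alpha\pi^2}{4\sr^2},\qquad F(\gamma)=e^{\gamma b}-e^{\gamma a}.
\]
For $h>0$, let $\gamma_\phi$ be the positive root of
\begin{equation}\label{rate}
F(\gamma)=\begin{cases}
\gamma(\ell+h)(1-\gamma\ell)&\text{(exponential)},\\
\gamma(\ell+h)e^{-\gamma\ell}&\text{(rectangular)}.
\end{cases}
\end{equation}
Section~\ref{sec:target-stab} shows that this root exists and is unique. For $h=0$, put $\gamma_\phi=c$ in the exponential case and $\gamma_\phi=\infty$ in the rectangular case.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:set} hold. For either shape and every gain $c>0$, the plant \eqref{pde}--\eqref{flux} with the law \eqref{lawU}--\eqref{lawq} has a unique solution, with the following properties.
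\begin{itemize}
\item[(i)] For all $t>0$ we have $\qc(t)\ge0$, $T(\cdot,t)\ge\Tm$, $\dot s(t)\ge0$ and $s(t)\le\sr$. If the shape is exponential and $E(0)>R(0)$, then $\qc(t)>0$ and $s(t)<\sr$.
\item[(ii)] For every $0<\gamma<\min\{\gamma_\phi,\lambda\}$ there is a constant $C$, independent of the delay $D$ and of the initial data, such that
\begin{equation}\label{decay}
\Xi(t)\le Ce^{-\gamma t}\,\Xi(0)\qquad\text{for all }t\ge0,
\end{equation}
and $|\dot q_{\rm c}(t)|\le Ce^{-\gamma t}\,\Xi(0)$ for almost all $t>0$.
\item[(iii)] If $D\equiv a$ and \eqref{setpoint} is strict, then \eqref{decay} fails for every $\gamma>\min\{\gamma_\phi,\lambda\}$ and every $C$.
\end{itemize}
\end{theorem}

Sections~\ref{sec:trans}--\ref{sec:stab} contain the proof.

\begin{remark}
For $a=b$, the law \eqref{explicit} is that of \cite[Theorem~1]{KBK}, and its decay rate is found to be exactly $\min\{c,\lambda\}$. The norm in \cite{KBK} measures the stored input in $\cH_1$. For the exponential shape $\qc$ is Lipschitz on $[0,\infty)$, so (ii) gives decay of that norm for $t\ge b$. It does so for all $t\ge0$ if $q_0\in\cH_1$ and $q_0(0)=\qc(0)$, which is needed for that norm to stay finite. We require $T_0\in C^1$ only for classical solvability. The estimate involves just the $\cH_1$ norm of $T_0-\Tm$.
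\end{remark}

\section{Transformation to a Positive System}\label{sec:trans}

\subsection{Change of variables}

Let $p=\qc\mathbf 1_{[0,\infty)}$, so that $g(t)=g_0(t)+p(t-D(t))$. Define
\[
Y(t)=E(0)-\int_0^tg_0(\sigma)\,d\sigma-R(t).
\]
Then $\dot Y=M-g_0$, and so
\begin{equation}\label{Y}
0\le\dot Y\le\|q_0\|_\infty\mathbf 1_{[0,b]},\qquad Y(0)\le E(0),\qquad Y(b)\ge0.
\end{equation}
The last inequality is \eqref{setpoint}. The energy balance becomes
\begin{equation}\label{ER}
E(t)-R(t)=Y(t)-\int_0^tp(\sigma-D(\sigma))\,d\sigma .
\end{equation}
When $U$ is locally Lipschitz on $[0,\infty)$, we put $z=\dot U$ and use the notation
\[
(\psi*dU)(t)=\psi(t)U(0)+\int_0^t\psi(t-\sigma)z(\sigma)\,d\sigma .
\]
Let $\Phi(t)=\int_t^\infty\bar\phi$, so that $\Phi(0)=\ell+h$. Integration by parts shows that, for such $U$, the law \eqref{lawU}--\eqref{lawq} is equivalent to
\begin{equation}\label{law2}
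\Phi*dU=(E-R)_+,\qquad p=\phi*dU .
\end{equation}

\subsection{Target system}

Introduce the kernel
\[
K(t,\sigma)=\bar\phi(t-\sigma)-\phi(t-\sigma-D(t)).
\]
By \eqref{env}, $0\le K\le1$ whatever the value of $D(t)$. With $f=\frac{d}{dt}(Y_+)$, the target system is
\begin{equation}\label{target}
(\ell+h)z(t)=f(t)+K(t,0)U(0)+\int_0^tK(t,\sigma)z(\sigma)\,d\sigma,\qquad U(0)=\frac{Y_+(0)}{\ell+h}.
\end{equation}
By \eqref{Y}, $0\le f\le\|q_0\|_\infty\mathbf 1_{[0,b]}$, and $t_*=\min\{t\ge0:Y(t)\ge0\}$ is well defined and at most $b$.

\begin{lemma}\label{lem:target}
The closed loop has a unique solution. The function $U$ is locally Lipschitz on $[0,\infty)$ and satisfies \eqref{target}, with $U(0)\ge0$ and $z\ge0$. Moreover,
\begin{equation}\label{Erep}
E(t)=R(t)+(\Phi*dU)(t)\qquad\text{for }t\ge t_*.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{target} is a linear Volterra equation whose kernel and forcing are bounded, measurable and nonnegative. Its Neumann series converges uniformly on bounded intervals and has nonnegative terms. This gives a locally bounded solution $z\ge0$.

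Put $U(t)=U(0)+\int_0^tz$ and $p=\phi*dU$. Then $p$ is nonnegative, and it is continuous on $[0,\infty)$ except possibly at $t=\ell$. So $g$ is nonnegative and piecewise continuous, and Lemma~\ref{lem:wp} provides a solution of the plant, which satisfies \eqref{ER}.

We check the first identity in \eqref{law2}. Since $\phi$ vanishes on $(-\infty,0)$, the last two terms of the equation for $z$ add up to $(\bar\phi*dU)(t)-p(t-D(t))$. Therefore
\[
\frac d{dt}(\Phi*dU)=(\ell+h)z-\bar\phi*dU=f(t)-p(t-D(t))\quad\text{a.e.}
\]
As $(\Phi*dU)(0)=Y_+(0)$, integration yields
\[
(\Phi*dU)(t)=Y_+(t)-\int_0^tp(\sigma-D(\sigma))\,d\sigma .
\]
For $t\ge t_*$ we have $Y_+=Y$, so \eqref{ER} gives $E-R=\Phi*dU\ge0$. On $[0,t_*)$ the forcing in \eqref{target} vanishes, so $U=p=0$ and $E-R=Y<0$. Thus \eqref{law2} holds for all $t\ge0$, and \eqref{Erep} holds too.

For uniqueness, take two closed-loop solutions with locally bounded variables $U,\tilde U$, and let $\delta(t)=\sup_{[0,t]}|U-\tilde U|$. By \eqref{lawq} their commands differ by at most $2\delta(t)$ on $[0,t]$. Then \eqref{balance} and \eqref{lawU} give $(\ell+h)\delta(t)\le3\int_0^t\delta$, so $\delta=0$ by Gronwall's inequality. The plant solutions then agree by Lemma~\ref{lem:wp}.
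\end{proof}

\section{Physical Constraints}\label{sec:constr}

The constraints follow from the signs in the target system.

\begin{lemma}\label{lem:safe}
The closed loop satisfies \eqref{Epos} and part (i) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:target}, $\qc=\phi*dU\ge0$. Lemma~\ref{lem:wp} then gives $T\ge\Tm$ and $\dot s\ge0$. By \eqref{Erep}, $E\ge0$ on $[t_*,\infty)$, and hence on $[0,\infty)$ because $E$ is nonincreasing. From \eqref{E},
\begin{equation}\label{sE}
\sr-s(t)=\frac\beta kE(t)+\frac\beta\alpha\int_0^{s(t)}u(x,t)\,dx\ge0.
\end{equation}
If $E(0)>R(0)$, then $t_*=0$ and $U(0)>0$. For the exponential shape this gives $\qc(t)\ge\phi(t)U(0)>0$ and $E(t)\ge\Phi(t)U(0)>0$, so $s(t)<\sr$.
\end{proof}

\section{Stability Analysis}\label{sec:stab}

We estimate the target system first and the temperature second. In this section $C$ denotes constants that depend only on $\gamma,\phi,a,b,\alpha,\beta,k,\sr$.

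\subsection{Stability of the target system}\label{sec:target-stab}

Let $\hat\phi(\gamma)=\int_0^\infty e^{\gamma\theta}\phi(\theta)\,d\theta$ and
\[
G(\gamma)=\bigl(1+\gamma\hat\phi(\gamma)\bigr)\frac{F(\gamma)}\gamma=\bigl(1+\gamma\hat\phi(\gamma)\bigr)\int_a^be^{\gamma\theta}d\theta .
\]
The first factor equals $1/(1-\gamma\ell)$ for the exponential shape, where $0<\gamma<c$, and $e^{\gamma\ell}$ for the rectangular shape. If $h>0$, then $G$ increases strictly from $G(0^+)=h$ to infinity, and \eqref{rate} is the equation $G(\gamma)=\ell+h$. So $\gamma_\phi$ is well defined. If $h=0$, then $G=0$. In all cases
\begin{equation}\label{small}
G(\gamma)<\ell+h\qquad\text{for }0<\gamma<\gamma_\phi .
\end{equation}

\begin{lemma}\label{lem:scalar}
For $0<\gamma<\gamma_\phi$, the functions $\qc$, $g$ and $E$ are bounded on $[0,\infty)$ by $Ce^{-\gamma t}(E(0)+\|q_0\|_\infty)$. The same bound holds almost everywhere for $z$ and $|\dot q_{\rm c}|$.
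\end{lemma}

\begin{proof}
Because $K\ge0$, we may extend the range of integration:
\begin{align}
\int_0^tK(t,\sigma)e^{\gamma(t-\sigma)}d\sigma
&\le\int_0^\infty\bigl(\bar\phi(\theta)-\phi(\theta-D(t))\bigr)e^{\gamma\theta}d\theta\notag\\
&=\frac{F(\gamma)}\gamma+\bigl(e^{\gamma b}-e^{\gamma D(t)}\bigr)\hat\phi(\gamma)\le G(\gamma).\label{row}
\end{align}
Only the current value $D(t)\ge a$ enters this bound, which is why the variation of the delay is irrelevant. Multiply \eqref{target} by $e^{\gamma t}$ and take the supremum over a bounded interval $[0,t_1]$. This gives
\[
\bigl(\ell+h-G(\gamma)\bigr)\sup_{t\le t_1}e^{\gamma t}z(t)\le e^{\gamma b}\|q_0\|_\infty+U(0)\sup_{t\ge0}e^{\gamma t}\bar\phi(t).
\]
The functions $e^{\gamma t}\phi$, $e^{\gamma t}\bar\phi$ and $e^{\gamma t}\Phi$ are bounded and integrable on $[0,\infty)$, and $U(0)\le E(0)/(\ell+h)$. With \eqref{small} this proves the bound for $z$, and then for $\qc=\phi*dU$ and for $g$.

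For $t\ge b$ the bound for $E$ follows from \eqref{Erep}, and for $t\le b$ from $E(t)\le E(0)$. Finally, $\dot q_{\rm c}$ equals $z-c\qc$ or $z(t)-z(t-\ell)$ almost everywhere, with $z=0$ at negative times.
\end{proof}

\subsection{Stability of the temperature and the interface}

The flux $g$ may jump arbitrarily often, so we need an estimate that does not involve $\dot g$.

\begin{lemma}\label{lem:pde}
In the setting of Lemma~\ref{lem:wp}, suppose that $E\ge0$ and $g(t)\le\bar ge^{-\gamma t}$ on $[0,\infty)$, where $0<\gamma<\lambda$. Then
\[
\|u(\cdot,t)\|_{\cH_1(0,s(t))}+|s(t)-\sr|\le Ce^{-\gamma t}\bigl(\|u_x(\cdot,0)\|+\bar g\bigr)+\frac\beta kE(t).
\]
\end{lemma}

\begin{proof}
By \eqref{sE}, $s\le\sr$. Let $v=u_x$, which solves the heat equation with $v(0,t)=-g(t)/k$. Differentiating $u(s(t),t)=0$ gives
\begin{equation}\label{robin}
\alpha v_x+\dot sv=0\qquad\text{at }x=s(t).
\end{equation}
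Put $\omega=\sqrt{\gamma/\alpha}$, so that $\omega\sr<\pi/2$. Fix $A>\bar g/(k\cos\omega\sr)$ and define
\[
V(x,t)=Ae^{-\gamma t}\cos\bigl(\omega(\sr-x)\bigr),\qquad w_\pm=(\pm v-V)_+ .
\]
Then $V_t=\alpha V_{xx}$, and $V>0$, $V_x\ge0$ on $[0,\sr]$. Also $|v(0,t)|<V(0,t)$.

On any open time interval where $g$ is continuous, $w_\pm$ therefore vanishes near $x=0$, locally uniformly in $t$. On such an interval,
\[
\frac12\frac d{dt}\|w_\pm\|^2=\Bigl[\tfrac12\dot sw_\pm^2+\alpha w_\pm(\pm v_x-V_x)\Bigr]_{x=s(t)}-\alpha\|\partial_xw_\pm\|^2 .
\]
If $w_\pm>0$ at $x=s(t)$, then $\pm v\ge w_\pm$ there, and \eqref{robin} gives $\alpha(\pm v_x-V_x)\le-\dot sw_\pm$. So the bracket is nonpositive. Since $w_\pm(0,t)=0$ and $s\le\sr$, Wirtinger's inequality gives $\alpha\|\partial_xw_\pm\|^2\ge\lambda\|w_\pm\|^2$.

By Lemma~\ref{lem:wp} and bounded convergence, $\|w_\pm\|^2$ is continuous on $[0,\infty)$. Hence $e^{2\lambda t}\|w_\pm\|^2$ is nonincreasing on $[0,\infty)$. Using $w_+^2+w_-^2=(|v|-V)_+^2\le v^2$, we obtain
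\[
\|v(\cdot,t)\|\le\|(|v|-V)_+\|+\|V\|\le e^{-\lambda t}\|v(\cdot,0)\|+A\sqrt{\sr}\,e^{-\gamma t}.
\]
Let $A$ decrease to $\bar g/(k\cos\omega\sr)$. The claim follows from $\|u\|\le(2\sr/\pi)\|v\|$ and \eqref{sE}.
\end{proof}

Since $E(0)\le(k/\beta)(\sr-s_0)$, Lemmas~\ref{lem:safe}--\ref{lem:pde} prove part (ii) of Theorem~\ref{thm:main}.

\subsection{Sharpness of the rate}

\begin{lemma}\label{lem:thermal}
In the setting of Lemma~\ref{lem:wp}, suppose that $s_0<\sr$ and $s(t)\to\sr$. Then $e^{\gamma t}\|u(\cdot,t)\|$ is unbounded for every $\gamma>\lambda$.
\end{lemma}

\begin{proof}
Choose $r\in(s_0,\sr)$ such that $\omega=\pi/(2r)$ satisfies $\alpha\omega^2<\gamma$, and choose $t_1$ with $s(t_1)>r$. The interface has moved by time $t_1$, so $u$ is not identically zero before then. By the strong maximum principle, $u(\cdot,t_1)>0$ on $(0,s(t_1))$. For $t\ge t_1$ let $I(t)=\int_0^ru(x,t)\cos(\omega x)\,dx$. Integrating by parts twice gives
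\[
\dot I=\frac\alpha kg(t)+\alpha\omega\,u(r,t)-\alpha\omega^2I\ge-\alpha\omega^2I .
\]
Thus $\sqrt r\,\|u(\cdot,t)\|\ge I(t)\ge I(t_1)e^{-\alpha\omega^2(t-t_1)}$, with $I(t_1)>0$.
\end{proof}

To prove part (iii), let $D\equiv a$ and $Y(b)>0$. Then $s_0<\sr$, so Lemma~\ref{lem:thermal} excludes $\gamma>\lambda$. To exclude $\gamma>\gamma_\phi$ when $\gamma_\phi$ is finite, it suffices to show that
\[
\int_0^\infty e^{\gamma_\phi t}\qc(t)\,dt=\hat\phi(\gamma_\phi)\,J,\qquad J:=U(0)+\int_0^\infty e^{\gamma_\phi t}z(t)\,dt,
\]
is infinite. If $h=0$, the shape is exponential and $Y$ is constant. Then $J\ge U(0)>0$ and $\hat\phi(\gamma_\phi)=\infty$.

If $h>0$, then $K(t,\sigma)=K(t-\sigma,0)$, and the computation in \eqref{row} gives $\int_0^\infty e^{\gamma_\phi t}K(t,0)\,dt=G(\gamma_\phi)=\ell+h$. Integrating \eqref{target} against $e^{\gamma_\phi t}$ and using Tonelli's theorem, we get
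\[
(\ell+h)J=Y_+(0)+\int_0^be^{\gamma_\phi t}f(t)\,dt+(\ell+h)J\ge Y(b)+(\ell+h)J .
\]
Hence $J=\infty$, and Theorem~\ref{thm:main} is proved.

\section{Relation to the Nominal Predictor}\label{sec:pred}

For the exponential shape, $p=\phi*dU$ means that $U(0)=p(0)$ and $z=\dot p+cp$. Integration by parts gives
\[
(\Phi*dU)(t)=(\ell+h)p(t)+\int_0^t\bigl(c\Phi(\theta)-\bar\phi(\theta)\bigr)p(t-\theta)\,d\theta .
\]
The function $c\Phi-\bar\phi$ equals $1+ch$ on $[0,a)$, equals $c(b-\theta)$ on $[a,b)$, and vanishes afterwards. So \eqref{law2} yields \eqref{explicit}.

Now let $a=b=\hat D$. Then $t_*=0$, $\kappa=1$ on $[0,\hat D)$, and $R(t)=\int_{t-\hat D}^0q_0$ for $t\le\hat D$. The law \eqref{explicit} becomes
\begin{equation}\label{nominal}
\qc(t)=c\left(E(t)-\int_{t-\hat D}^t\qc(\theta)\,d\theta\right).
\end{equation}
This is the controller of \cite{KBK}, which equals $cE(t+\hat D)$ when the delay is exactly $\hat D$.

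The next result shows that no choice of gain makes \eqref{nominal} work for all initial data once the delay is wrong. In particular, the gain bound in \cite[Theorem~2]{KBK} cannot be independent of the data.

\begin{proposition}\label{prop:fail}
Let $c>0$ and $\hat D>0$, and let the true delay be a positive constant $D\ne\hat D$. Put $b=\max\{D,\hat D\}$. There are data satisfying Assumption~\ref{as:data} and $E(0)>\int_{-b}^0q_0$ for which \eqref{nominal} either produces a negative input or fails to achieve $\Xi(t)\to0$.

If $D<\hat D$ and $ce^{cD}\min\{D,\hat D-D\}>1$, the input becomes negative for all data with $q_0=0$ and $E(0)>0$.
\end{proposition}

\begin{proof}
As long as the input is nonnegative, $(E,\qc)$ solves the linear system formed by \eqref{nominal} and $\dot E=-\qc(t-D)$. Its solution is continuous on $[0,\infty)$ and satisfies, almost everywhere,
\begin{equation}\label{dde}
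\dot q_{\rm c}(t)=-c\qc(t)+c\qc(t-\hat D)-c\qc(t-D).
\end{equation}
Take $T_0\equiv\Tm$ and a small $q_0$, and choose $s_0$ so that $E(0)=\int_{-b}^0q_0+\varepsilon$. The solution depends affinely on $\varepsilon$.

If $D>\hat D$, let $q_0\not\equiv0$ be supported in $[-D,-\hat D]$. For $\varepsilon=0$ we have $\qc(0)>0$, so $\int_0^{t_1}\qc>0$ for some $t_1>0$. For small $\varepsilon>0$ it follows that $E(t_1+D)=\varepsilon-\int_0^{t_1}\qc<0$, which violates \eqref{Epos}.

If $D<\hat D$, let $q_0(-D)>q_0(-\hat D)$. For $\varepsilon=0$ we have $\qc(0)=0$ and $\dot q_{\rm c}(0^+)<0$. So $\qc(t_1)<0$ for some $t_1>0$, and this persists for small $\varepsilon>0$.

Finally, if $D<\hat D$ and $q_0=0$, then \eqref{dde} gives $\qc(t)=cE(0)e^{-ct}\bigl(1-ce^{cD}(t-D)\bigr)$ on $[D,\min\{2D,\hat D\}]$. This proves the last claim.
\end{proof}

\section{Limits of Robustness to Delay Mismatch}\label{sec:limit}

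Theorem~\ref{thm:main} shows that bounded delay uncertainty does not prevent safe stabilization. We now ask how much speed it costs. Fix data satisfying Assumption~\ref{as:data} and a setpoint $\sr<L$ with $E(0)>R(0)$. Assumption~\ref{as:set} then holds for every $D\in\cD$.

A \emph{causal controller} for a class $\mathcal C\subset\cD$ is a map that assigns to each $D\in\mathcal C$ a piecewise continuous input $\qc\ge0$, such that delays that agree on $[0,t)$ receive inputs that agree on $[0,t)$. This covers every well-posed deterministic feedback with such inputs, whether nonlinear, time-varying or adaptive. It even allows the controller to measure the delay as it evolves. Define
\[
\Gamma(\mathcal C)=\sup\Bigl\{\gamma>0:\ \text{some causal controller gives }\sup_{t\ge0}e^{\gamma t}\Xi(t)<\infty\text{ for each }D\in\mathcal C\Bigr\}.
\]
For a piecewise constant delay, let $N(t)$ count its discontinuities in $[0,t]$. Let $\Dsw\subset\cD$ consist of the piecewise constant delays with $N(t)/t\to0$ as $t\to\infty$. For $h>0$, define $\gamma^*>0$ and $\gamma_\sharp>0$ by
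\begin{equation}\label{roots}
e^{\gamma^*b}-e^{\gamma^*a}=1,\qquad e^{\gamma_\sharp a}\bigl(1-e^{-\gamma_\sharp h}\bigr)=\frac1e .
\end{equation}
Both left-hand sides increase strictly from zero, and each equation has exactly one root.

\begin{theorem}\label{thm:limit}
Let $a<b$, let Assumption~\ref{as:data} hold, and let $\sr<L$ and $E(0)>R(0)$. Then
\begin{equation}\label{limits}
\min\{\gamma_\sharp,\lambda\}\le\Gamma(\cD)\le\Gamma(\Dsw)=\min\{\gamma^*,\lambda\}.
\end{equation}
The lower bound is the rate of the law \eqref{lawU}--\eqref{lawq} with the rectangular shape of length $\ell=1/\gamma_\sharp-h$. Moreover,
\begin{equation}\label{gap}
\gamma_\sharp\ge\max\Bigl\{0.64\,\gamma^*,\ \gamma^*-\frac2{a+b}\Bigr\}.
\end{equation}
\end{theorem}

By Lemma~\ref{lem:thermal}, the rate $\lambda$ cannot be exceeded even without delay. The theorem gives simple tests for whether this rate survives the uncertainty.

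\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:limit}, $\Gamma(\cD)=\lambda$ if $e^{\lambda a}(1-e^{-\lambda h})\le1/e$, and $\Gamma(\cD)<\lambda$ if $e^{\lambda b}-e^{\lambda a}>1$. The ratio of the two ends of \eqref{limits} tends to $1$ as $h/b\to0$.
\end{corollary}

The first two claims restate $\gamma_\sharp\ge\lambda$ and $\gamma^*<\lambda$. For the third, $1=F(\gamma^*)\le\gamma^*he^{\gamma^*b}$ shows that $\gamma^*b\to\infty$, while \eqref{gap} gives $\gamma_\sharp/\gamma^*\ge1-2/(\gamma^*b)$. The rest of this section proves Theorem~\ref{thm:limit}.

\subsection{A bound for all causal controllers}

A controller that has only ever seen the delay $a$ must still allow for a jump to $b$. This alone limits its speed.

\begin{lemma}\label{lem:upper}
Suppose that a causal controller achieves $\Xi\to0$ for $D\equiv a$ and for each delay $D_t=a\mathbf 1_{[0,t)}+b\mathbf 1_{[t,\infty)}$, $t\ge0$. Then its response to $D\equiv a$ satisfies $\int_0^\infty e^{\gamma^*t}E(t)\,dt=\infty$.
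\end{lemma}

\begin{proof}
Let $\qc$ and $E$ be the response to $D\equiv a$, and put $P(t)=\int_t^\infty\qc$ for $t\ge-b$. Since $E\to0$, \eqref{balance} gives $E(t)=P(t-a)$ for $t\ge0$.

By causality, the response to $D_t$ has the same input before time $t$ and the same energy $E(t)$ at time $t$. During $[t,t+b]$ it receives the heat $\int_{t-b}^t\qc=P(t-b)-P(t)$. Applying \eqref{Epos} to this response at time $t+b$, we find
\begin{equation}\label{key}
P(t)+P(t-a)\ge P(t-b)\qquad\text{for all }t\ge0.
\end{equation}
Suppose that the integral in the statement is finite. Then $J_\theta=\int_{-\theta}^\infty e^{\gamma^*t}P(t)\,dt$ is finite for $0\le\theta\le b$. Integrating \eqref{key} against $e^{\gamma^*t}$ gives
\[
J_0+e^{\gamma^*a}J_a\ge e^{\gamma^*b}J_b=J_b+e^{\gamma^*a}J_b .
\]
But $J_a\le J_b$. Also $J_0<J_b$, because $P$ is continuous and nonnegative with $P(-b)\ge E(0)>0$. This is a contradiction.
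\end{proof}

All the delays in Lemma~\ref{lem:upper} lie in $\Dsw$, and $E\le C\,\Xi$ along a convergent response. Together with Lemma~\ref{lem:thermal}, this proves $\Gamma(\Dsw)\le\min\{\gamma^*,\lambda\}$. The inequality $\Gamma(\cD)\le\Gamma(\Dsw)$ follows from $\Dsw\subset\cD$.

\subsection{Reaching the bound for switching delays}

Fix $0<\gamma<\gamma^*$, so that $F(\gamma)<1$. Set $\qc=0$ on $[0,b)$ and $t_0=b$. The controller then runs in cycles $n=0,1,\dots$. At time $t_n$ it records $E_n=E(t_n)$. If $E_n=0$, it keeps the input at zero forever. Otherwise it applies
\begin{equation}\label{cycle}
\qc(t)=\gamma E_ne^{-\gamma(t-t_n)}\qquad\text{and monitors}\qquad\rho(t)=e^{\gamma(t-t_n)}\frac{E(t)}{E_n}.
\end{equation}
Let $\tau_n$ be the first time $t\ge t_n+a$ at which $|\rho(t)-e^{\gamma b}|=1$. If there is no such time, the cycle never ends. If there is, the controller sets $\qc=0$ on $[\tau_n,t_{n+1})$, where $t_{n+1}=\tau_n+b$. Each cycle lasts at least $b$, so the input is piecewise continuous.

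\begin{lemma}\label{lem:switch}
For every $D\in\cD$ this controller keeps $\qc\ge0$ and $E\ge0$. If $D$ is piecewise constant, then with $B=e^{\gamma b}(e^{\gamma b}+1)$,
\begin{equation}\label{swdecay}
\max\{E(t),\ \qc(t)/\gamma\}\le B^{N(t)+1}e^{-\gamma(t-b)}E(0)\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We have $E(t_0)\ge E(0)-R(0)>0$. Consider a cycle with $E_n>0$. The input vanishes on $[t_n-b,t_n)$, so $E=E_n$ on $[t_n,t_n+a]$. Thus $|\rho(t_n+a)-e^{\gamma b}|=F(\gamma)<1$. By continuity,
\begin{equation}\label{tube}
e^{\gamma b}-1\le\rho(t)\le e^{\gamma b}+1\qquad\text{for }t_n+a\le t\le\tau_n,
\end{equation}
where $\tau_n=\infty$ if the cycle never ends. The upper bound also holds on $[t_n,t_n+a]$.

Throughout the cycle, $g(t)\le\gamma E_ne^{-\gamma(t-b-t_n)}$ for any delay. If $\tau_n<\infty$, it follows that
\[
\int_{\tau_n}^{\tau_n+b}g(t)\,dt\le(e^{\gamma b}-1)E_ne^{-\gamma(\tau_n-t_n)}\le E(\tau_n),
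\]
so $E_{n+1}\ge0$. Induction proves the first claim. Since $E$ is nonincreasing, \eqref{tube} also gives
\begin{equation}\label{onecycle}
E(t)\le Be^{-\gamma(t-t_n)}E_n\qquad\text{for }t_n\le t\le t_{n+1}.
\end{equation}

Suppose that $\tau_n<\infty$ and that $D$ equals a constant $d$ on $(t_n,\tau_n)$. Then $E(t)=E_ne^{-\gamma(t-t_n-d)_+}$ up to time $\tau_n$, so $\rho(\tau_n)\in[e^{\gamma a},e^{\gamma b}]$. Hence $|\rho(\tau_n)-e^{\gamma b}|\le F(\gamma)<1$, contrary to the definition of $\tau_n$.

Every completed cycle therefore contains a discontinuity of $D$, and $n\le N(t)$ during cycle $n$. Iterating \eqref{onecycle} gives $E_n\le B^ne^{-\gamma(t_n-b)}E(0)$. Now \eqref{swdecay} follows from \eqref{cycle} and \eqref{onecycle}. It is immediate for $t<b$, and after any time at which $E_n=0$.
\end{proof}

For $D\in\Dsw$, \eqref{swdecay} shows that $E$, $\qc$ and $g$ are $O(e^{-\gamma't})$ for every $\gamma'<\gamma$. By Lemma~\ref{lem:pde}, so is $\Xi$ if in addition $\gamma'<\lambda$. Letting $\gamma\uparrow\gamma^*$ proves $\Gamma(\Dsw)\ge\min\{\gamma^*,\lambda\}$.

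\subsection{Arbitrarily varying delays}

The law \eqref{lawU}--\eqref{lawq} is causal, because the solution of \eqref{target} on $[0,t)$ depends only on the delay on $[0,t)$. Theorem~\ref{thm:main} therefore gives $\Gamma(\cD)\ge\min\{\gamma_\phi,\lambda\}$. The following lemma, proved in Appendix~\ref{app}, completes the proof of Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:tune}
For $h>0$, the number $\ell=1/\gamma_\sharp-h$ is positive, the rectangular shape of this length has $\gamma_\phi=\gamma_\sharp$, and \eqref{gap} holds.
\end{lemma}

\section{Numerical Example}\label{sec:num}

We evaluate the rates for the zinc strip of \cite{KBK}, where $\alpha=4.53\times10^{-5}\,{\rm m^2/s}$ and $\sr=0.15$\,m. We take $[a,b]=[30,90]$\,s, which contains the true and the nominal delays of the mismatch examples in that paper. The entries of Table~\ref{tab} come from the formula for $\lambda$ and from \eqref{rate} and \eqref{roots}. No simulation is involved.

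\begin{table}[ht]
\centering
\caption{Rates for zinc with a delay between 30\,s and 90\,s.}\label{tab}
\smallskip
\begin{tabular}{|l|c|}
\hline
Quantity & Value [$10^{-3}$/s]\\ \hline
Diffusion limit $\lambda$ & 4.97\\
Delay limit $\gamma^*$ & 9.37\\
$\gamma_\sharp$, rectangular shape with $\ell\approx104$\,s & 6.10\\
$\gamma_\phi$, exponential shape with $c=0.01$/s & 4.94\\
$\gamma_\phi$, exponential shape with $c=0.1$/s & 2.19\\ \hline
\end{tabular}
\end{table}

Here $\gamma_\sharp>\lambda$. The rectangular law thus achieves every rate below the delay-free limit $\lambda$, however fast the delay moves within the interval. For comparison, the Lyapunov estimate in \cite{KBK} for a known delay certifies a rate of at most $\alpha/(16\sr^2)=0.126\times10^{-3}$/s for the unsquared norm.

The law \eqref{explicit} is safe at both gains in the table. In contrast, by Proposition~\ref{prop:fail}, the nominal predictor with $c=0.1$/s and $\hat D=90$\,s commands a negative flux when $D=60$\,s and the past input is zero. Overestimating the delay is therefore not enough to keep the input nonnegative.

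\section{Conclusions}\label{sec:concl}

This paper gave a boundary controller that safely stabilizes the one-phase Stefan problem for every gain and every piecewise regular delay in a known interval. Its setpoint restriction is necessary for nonnegative inputs, and its worst-case decay rate is known exactly. For setpoints with $E(0)>R(0)$, we also found the best rate of causal control with nonnegative input under rarely switching delays, and showed that the proposed law reaches at least $0.64$ times that rate for all admissible delays.

The exact value of $\Gamma(\cD)$ remains open when $\gamma_\sharp<\lambda$; in that range we have only the bounds \eqref{limits}. The design also uses the exact energy $E$. Output feedback and uncertain physical parameters are left for future work.

\appendix
\section{Proof of Lemma~\ref{lem:tune}}\label{app}

The second equation in \eqref{roots} can be written as
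\begin{equation}\label{sharp}
F(\gamma_\sharp)=e^{\gamma_\sharp h-1}.
\end{equation}
It also gives $1-e^{-\gamma_\sharp h}\le1/e<1-1/e$, so $\gamma_\sharp h<1$. Hence $\ell=1/\gamma_\sharp-h>0$, and $\gamma_\sharp(\ell+h)e^{-\gamma_\sharp\ell}=e^{\gamma_\sharp h-1}$. By \eqref{sharp}, $\gamma_\sharp$ solves the rectangular case of \eqref{rate}.

Next, \eqref{sharp} shows that $1/e\le F(\gamma_\sharp)<1=F(\gamma^*)$, so $\gamma_\sharp<\gamma^*$. Since $F(\gamma)=2e^{\gamma(a+b)/2}\sinh(\gamma h/2)$,
\[
e\ge\frac{F(\gamma^*)}{F(\gamma_\sharp)}\ge e^{(\gamma^*-\gamma_\sharp)(a+b)/2}.
\]
This is the additive bound in \eqref{gap}.

For the other bound, let $\eta=0.64$ and $y=\gamma^*h$. H\"older's inequality and $\int_a^be^{\gamma^*\theta}d\theta=1/\gamma^*$ give
\[
F(\eta\gamma^*)=\eta\gamma^*\int_a^be^{\eta\gamma^*\theta}d\theta\le\eta\gamma^*h^{1-\eta}(\gamma^*)^{-\eta}=\eta y^{1-\eta}.
\]
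The function $y^{1-\eta}e^{-\eta y}$ is largest at $y=(1-\eta)/\eta$. Therefore
\[
e^{-\eta\gamma^*h}F(\eta\gamma^*)\le\eta^\eta(1-\eta)^{1-\eta}e^{\eta-1}<\frac1e,
\]
because $-\eta\ln\eta-(1-\eta)\ln(1-\eta)=0.653\ldots>\eta$. The function $e^{-\gamma h}F(\gamma)=e^{\gamma a}(1-e^{-\gamma h})$ is increasing and equals $1/e$ at $\gamma_\sharp$. Thus $\gamma_\sharp>\eta\gamma^*$. \qed

\begin{thebibliography}{99}

\bibitem{Gupta} S.~C. Gupta, \emph{The Classical Stefan Problem: Basic Concepts, Modelling and Analysis}, Elsevier, 2003.

\bibitem{KDK} S. Koga, M. Diagne, M. Krstic, Control and state estimation of the one-phase Stefan problem via backstepping design, \emph{IEEE Trans. Automat. Control} 64 (2019), 510--525.

\bibitem{KK2} S. Koga, M. Krstic, Single-boundary control of the two-phase Stefan system, arXiv:1905.12735.

\bibitem{KKK} S. Koga, I. Karafyllis, M. Krstic, Towards implementation of PDE control for Stefan system: input-to-state stability and sampled-data design, \emph{Automatica} 127 (2021), 109538. See also arXiv:1906.01434.

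\bibitem{KKcbf} S. Koga, M. Krstic, Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics, arXiv:2111.01187.

\bibitem{KKhigh} S. Koga, M. Krstic, Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping, arXiv:2510.06571.

\bibitem{KKtrack} S. Koga, M. Krstic, Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics, arXiv:2605.25084.

\bibitem{KBK} S. Koga, D. Bresch-Pietri, M. Krstic, Delay compensated control of the Stefan problem and robustness to delay mismatch, arXiv:1901.09809; \emph{Internat. J. Robust Nonlinear Control} 30 (2020). We refer to the arXiv version.

\bibitem{GOK} M.~L. Galv\~ao, T.~R. Oliveira, M. Krstic, Extremum seeking for Stefan PDE with moving boundary, arXiv:2311.06680.

\bibitem{Artstein} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.

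\bibitem{Krstic08} M. Krstic, Lyapunov tools for predictor feedbacks for delay systems: inverse optimality and robustness to delay mismatch, \emph{Automatica} 44 (2008), 2930--2935.

\bibitem{KaKr} I. Karafyllis, M. Krstic, Delay-robustness of linear predictor feedback without restriction on delay rate, \emph{Automatica} 49 (2013); arXiv:1207.4552.

\bibitem{Kiss} A.~K. Kiss, E. Da\c{s}, T.~G. Molnar, A.~D. Ames, Integral control barrier functions with input delay: prediction, feasibility, and robustness, arXiv:2603.24566.

\bibitem{Mascolo} S. Mascolo, Congestion control in high-speed communication networks using the Smith principle, \emph{Automatica} 35 (1999), 1921--1935.

\bibitem{IB} P. Ignaciuk, A. Bartoszewicz, Dead-time compensation in continuous-review perishable inventory systems with a remote supply source, \emph{Arch. Control Sci.} 21 (2011), 61--84.

\bibitem{FCJ} H.~R. Feyzmahdavian, T. Charalambous, M. Johansson, Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays, arXiv:1406.7210.

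\bibitem{Briat} C. Briat, Stability and performance analysis of linear positive systems with delays using input-output methods, arXiv:1703.00405.

\bibitem{CP} J.~R. Cannon, M. Primicerio, Remarks on the one-phase Stefan problem for the heat equation with the flux prescribed on the fixed boundary, \emph{J. Math. Anal. Appl.} 35 (1971), 361--373.

\bibitem{Cannon} J.~R. Cannon, \emph{The One-Dimensional Heat Equation}, Addison-Wesley, 1984.

\bibitem{Schaeffer} D.~G. Schaeffer, A new proof of the infinite differentiability of the free boundary in the Stefan problem, \emph{J. Differential Equations} 20 (1976), 266--269.

\end{thebibliography}

\end{document}
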